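\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\II}{\mathcal{I}_{\epsilon,M}}

\title[A short proof of logarithmic stability]{A short proof of logarithmic stability for initial data in observable parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ait Ben Hassi, Chorfi and Maniar proved a logarithmic stability estimate for final state observable systems governed by an analytic semigroup $\e^{tA}$ of angle $\psi$, with initial data bounded in $D((-A)^\epsilon)$, $0<\epsilon<1$. We derive their theorem from one application of the maximum modulus principle on a circular sector, followed by the triangle inequality. The same argument improves their logarithmic exponent to any number below $2\psi\epsilon/\pi$. The value $2\psi\epsilon/\pi$ is reached if the semigroup is exponentially bounded on its whole sector, and no larger exponent is valid for all such systems. We apply this to the Ornstein--Uhlenbeck equation in $L^2$ of the invariant measure.
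\end{abstract}

\maketitle

\section{Introduction}

Let $H$ and $Y$ be complex Hilbert spaces, and suppose that $A$ generates on $H$ an analytic semigroup of angle $\psi\in(0,\pi/2]$. Given $\theta>0$, we observe the solution $u(t)=\e^{tA}u_0$ of
\begin{equation}\label{sys}
u'(t)=Au(t),\quad 0<t\le\theta,\qquad u(0)=u_0,
\end{equation}
through an operator $\CC\in\mathcal L(D(A),Y)$. We take $\CC$ admissible, which means that $u_0\mapsto\CC u$ is bounded from $H$ to $L^2(0,\theta;Y)$. The system is \emph{final state observable in time $\theta$} if, for some $\kappa_{\rm obs}>0$ and all $u_0\in D(A)$,
\begin{equation}\label{obs}
\|u(\theta)\|\le\kappa_{\rm obs}\,\delta,\qquad\text{where }\delta:=\|\CC u\|_{L^2(0,\theta;Y)}.
\end{equation}

\textbf{Inverse initial data problem.}
As in \cite{ACM}, we normalize the semigroup to be of negative type (see Remark \ref{shift}). Fix $\epsilon\in(0,1)$ and $M>0$. The problem is to bound $\|u_0\|$ in terms of $\delta$ on the set
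\[
\II:=\{u_0\in D((-A)^\epsilon):\ \|(-A)^\epsilon u_0\|\le M\}.
\]

Logarithmic bounds were obtained by Yamamoto and Zou \cite{YZ} for the heat equation, and by Garc\'ia and Takahashi \cite{GT} for self-adjoint dissipative $A$. Ait Ben Hassi, Chorfi and Maniar \cite{ACM} treated every angle $\psi$. With $\phi=\pi/(2\psi)$, their rate is $|\log\delta|^{-s/(p\phi)}$, where $1<p<1/(1-\epsilon)$ and $0<s<1-1/p$. They start from the logarithmic convexity inequality of Miller \cite{Mi}, which goes back to Krein and Prozorovskaya \cite{KP}; see the survey \cite{Ch}. That inequality involves a harmonic measure on an unbounded bent strip. They compute it by a Schwarz--Christoffel map and estimate it by an inequality for the incomplete Beta function. They then reach $t=0$ by interpolation between $L^p$ and $W^{1,p}$ and a fractional Sobolev embedding.

For the Ornstein--Uhlenbeck equation, Chorfi and Maniar \cite{CM} shortened this proof by quoting an explicit estimate from \cite{KP}. The interpolation step remains, and for $\psi<\pi/2$ the number $\phi$ is replaced by $2\phi$, which halves the exponent. Logarithmic rates also arise in the regularization of backward equations in Banach spaces \cite{CHZ,PP}. For instance, L.~Plato and R.~Plato \cite{PP} obtain the exponent $k/2$ for $u_0\in D(A^k)$, $k=1,2$, when $\psi>\pi/4$.

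We prove the theorem of \cite{ACM}, for all its parameters, from two observations. First, in a slightly narrower sector, a distant circular arc lies in the region of complex times where $u$ is controlled by $u(\theta)$. So a bounded sector and an explicit exponential weight can replace the bent strip and its harmonic measure. Second, at one suitable small time $t$, the resulting bound for $\|u(t)\|$ contains $\|u_0\|$ with coefficient $1/2$. This term can be absorbed, and no interpolation is needed. No earlier logarithmic convexity result is quoted in the proof.

The tools are classical. The use of complex time and the maximum principle for backward problems is the idea of \cite{KP,Mi}. The exponential weight on a sector is Carleman's device \cite{Ca}. Balancing a negative power of a parameter $\lambda$ against $\e^\lambda\delta$ is standard in regularization theory, as in \cite{PP}. Our contribution is the short route through these tools and the exponent that it gives.

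Section \ref{pre} recalls the basic facts on semigroups. The proof of the theorem is in Sections \ref{lem} and \ref{main}. Section \ref{opt}, which is not needed for that proof, identifies the best exponent. Section \ref{ou} treats the Ornstein--Uhlenbeck equation.

\section{Preliminaries}\label{pre}

We write $\Gamma(b,x)=\int_x^\infty\tau^{b-1}\e^{-\tau}\dd\tau$ for $b>0$, $x\ge0$, and
\[
\Sigma_\psi=\{z\ne0:|\arg z|<\psi\},\qquad
\phi=\frac{\pi}{2\psi},\qquad
c_\psi=\frac2\pi\Big(\frac{\psi}{\sin\psi}\Big)^{\phi}.
\]
Complex powers are principal values.

\textbf{Analytic semigroups.}
The semigroup law holds on $\Sigma_\psi$. Every orbit $u(z)=\e^{zA}u_0$ is holomorphic on $\Sigma_\psi$ and continuous on $\overline\Sigma_\alpha$ for each $\alpha<\psi$. By the uniform boundedness principle, $\|\e^{zA}\|$ is bounded on bounded subsets of $\overline\Sigma_\alpha$. We fix $K\ge1$ with $\|\e^{tA}\|\le K$ for $t\ge0$. In \cite{ACM} the constants are expressed through the further bound
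\begin{equation}\label{sector}
\|\e^{zA}\|\le K\e^{\kappa\operatorname{Re}z},\qquad z\in\Sigma_\psi,
\end{equation}
with $\kappa\ge0$. We assume \eqref{sector} only where we say so.

Inequality \eqref{obs} extends to all $u_0\in H$: apply it to the datum $u(\tau)\in D(A)$ and let $\tau\downarrow0$.

\textbf{Fractional powers.}
We need only the standard estimate
\begin{equation}\label{holder}
\|u(t)-u_0\|\le M_1t^\epsilon\qquad(u_0\in\II,\ t\ge0),\qquad M_1:=\frac{2KM}{\Gamma(1+\epsilon)}.
\end{equation}
Indeed, let $y=(-A)^\epsilon u_0$. The definition of $(-A)^{-\epsilon}$ gives $\Gamma(\epsilon)u_0=\int_0^\infty\tau^{\epsilon-1}\e^{\tau A}y\dd\tau$, so
\[
\Gamma(\epsilon)\big(u(t)-u_0\big)=\int_t^\infty\big((\tau-t)^{\epsilon-1}-\tau^{\epsilon-1}\big)\e^{\tau A}y\dd\tau-\int_0^t\tau^{\epsilon-1}\e^{\tau A}y\dd\tau .
\]
Each of the two scalar kernels is positive and has integral $t^\epsilon/\epsilon$.

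\begin{remark}\label{shift}
If the type is not negative, one defines $\II$ using $A-\nu$ for a large $\nu>0$. The solution becomes $\e^{-\nu t}u(t)$, and the norm $\tilde\delta$ of its observation satisfies $\e^{-\nu\theta}\delta\le\tilde\delta\le\delta$. Hence \eqref{obs} persists with the same constant. The bounds below increase with $\delta$, so they pass from the shifted system to the original one.
\end{remark}

\section{Logarithmic convexity}

\subsection{An estimate on a circular sector}\label{lem}
The following additive form of logarithmic convexity is all that we need.

\begin{lemma}\label{key}
For every $\beta>\phi$ there are $R>0$ and $N\ge1$ such that
\begin{equation}\label{conv}
\e^{\lambda\xi^\beta}\|u(R\xi)\|\le N\big(\|u_0\|+\e^\lambda\|u(\theta)\|\big)
\end{equation}
for all $u_0\in H$, $\lambda\ge0$ and $0\le\xi\le1$.
\end{lemma}

\begin{proof}
Put $\alpha=\pi/(2\beta)<\psi$, $R=2\theta/\sin(\psi-\alpha)$ and $\mathcal S=\{\zeta\in\overline\Sigma_\alpha:|\zeta|\le1\}$. For $\zeta$ on the arc of $\mathcal S$, the point $R\zeta$ is at distance at least $R\sin(\psi-\alpha)=2\theta$ from the complement of $\Sigma_\psi$. Hence $R\zeta-\theta$ stays in a compact subset of $\Sigma_\psi$. Let $N$ bound both $\|\e^{R\zeta A}\|$ on $\mathcal S$ and $\|\e^{(R\zeta-\theta)A}\|$ on the arc. Under \eqref{sector}, we can take $N=K\e^{\kappa R}$.

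The function
\[
F(\zeta)=\e^{\lambda\zeta^\beta}u(R\zeta)
\]
is continuous on $\mathcal S$ and holomorphic inside. On the two radii, $\zeta^\beta$ is purely imaginary, so $\|F\|\le N\|u_0\|$. On the arc, $u(R\zeta)=\e^{(R\zeta-\theta)A}u(\theta)$, so $\|F\|\le N\e^\lambda\|u(\theta)\|$. The maximum modulus principle, applied to $\langle F,v\rangle$ for unit vectors $v$, gives \eqref{conv}.
\end{proof}

\subsection{The stability estimate}\label{main}
Part (ii) below is the main theorem of \cite{ACM} (Theorem 2 in the arXiv version). We deduce it from the stronger part (i).

\begin{theorem}\label{thm}
Let $A$ generate an analytic semigroup of angle $\psi$ and negative type, and let \eqref{sys} be final state observable in time $\theta$. Let $u_0\in\II$ and $\delta=\|\CC u\|_{L^2(0,\theta;Y)}$. If $\delta=0$, then $u_0=0$. If $0<\delta<1$, the following hold.
\begin{enumerate}
\item[(i)] For every $a\in(0,\epsilon/\phi)$,
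\begin{equation}\label{rate}
\|u_0\|\le C\,(1+|\log\delta|)^{-a}.
\end{equation}
\item[(ii)] For every $p\in\big(1,\frac1{1-\epsilon}\big)$ and $s\in\big(0,1-\frac1p\big)$, with $x=-c_\psi p\log\delta$,
\begin{equation}\label{stab}
\|u_0\|\le K_1\left(\frac{\Gamma(\frac1\phi)-\Gamma(\frac1\phi,x)}{\phi\,x^{1/\phi}}\right)^{s/p}
\le K_1\left(\frac{\Gamma(\frac1\phi)}{\phi\,x^{1/\phi}}\right)^{s/p}.
\end{equation}
\end{enumerate}
The constants $C$ and $K_1$ do not depend on $u_0$. Under \eqref{sector}, they depend only on $\psi,M,\epsilon,K,\kappa,\kappa_{\rm obs},\theta$ and on $a$, respectively $p$ and $s$.
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{key} with $\beta=\epsilon/a$, and put $\ell=\log(2N)>1/2$. For $\lambda\ge\ell$, choose $\xi=(\ell/\lambda)^{1/\beta}$ and $t=R\xi$. Then $\e^{\lambda\xi^\beta}=2N$, and \eqref{conv} reads
\[
2\|u(t)\|\le\|u_0\|+\e^\lambda\|u(\theta)\|.
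\]
Insert this in $2\|u_0\|\le2\|u(t)-u_0\|+2\|u(t)\|$ and subtract $\|u_0\|$. By \eqref{holder} and \eqref{obs},
\begin{equation}\label{add}
\|u_0\|\le2M_1R^\epsilon(\ell/\lambda)^{a}+\kappa_{\rm obs}\,\e^\lambda\delta\qquad(\lambda\ge\ell).
\end{equation}
If $\delta=0$, let $\lambda\to\infty$ to get $u_0=0$. Otherwise put $L=-\log\delta$ and $\lambda=\ell+L/2$. Then $\lambda\ge(1+L)/2$ and $\e^\lambda\delta=2N\e^{-L/2}\le4N/(1+L)$. As $a<1$, we obtain \eqref{rate} with
\begin{equation}\label{const}
C=2M_1R^\epsilon(2\ell)^a+4N\kappa_{\rm obs}.
\end{equation}

(ii) Since $s/p<1-1/p<\epsilon$, we may take $a=s/(p\phi)$ in (i). Moreover,
\begin{equation}\label{gamma}
\frac{\Gamma(\frac1\phi)-\Gamma(\frac1\phi,x)}{\phi\,x^{1/\phi}}=\int_0^1\e^{-x\tau^\phi}\dd\tau\ge\e^{-c_\psi p}(1+L)^{-1/\phi}.
\end{equation}
The equality is the substitution $\sigma=x\tau^\phi$. For the inequality, integrate only over $\tau\le(1+L)^{-1/\phi}$. So \eqref{stab} holds with $K_1=C\e^{c_\psi s}$.
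\end{proof}

\begin{remark}
For $\delta\ge1$, the first quotient in \eqref{stab} can be read as the integral in \eqref{gamma}, which is then at least $1$. The first inequality in \eqref{stab} thus remains true once $K_1\ge M\|(-A)^{-\epsilon}\|$. The proof also works in Banach spaces, with functionals in place of scalar products, and for any norm $\delta$ of the observation that satisfies \eqref{obs}.
\end{remark}

\subsection{The best exponent}\label{opt}
The radius $R$ in Lemma \ref{key} tends to infinity as $\beta\downarrow\phi$. Under \eqref{sector}, a change of variable removes this loss.

\begin{proposition}\label{end}
Under the assumptions of Theorem \ref{thm} and the bound \eqref{sector}, estimate \eqref{rate} also holds for $a=\epsilon/\phi$.
\end{proposition}

\begin{proof}
Let $r=\tan(\psi/4)$, and for $\zeta\in\Sigma_\psi\cup\{0\}$ put
\[
m(\zeta)=\frac{2\theta\zeta}{\zeta+r}=2\theta\,\frac{|\zeta|^2+r\zeta}{|\zeta+r|^2}.
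\]
Then $|m(\zeta)|\le2\theta$, and $m$ maps $\overline\Sigma_\alpha$ into itself for each $\alpha<\psi$. If $|\zeta|=1$, then
\[
m(\zeta)-\theta=\theta\,\frac{1-r^2+2\mathrm{i}r\operatorname{Im}\zeta}{|\zeta+r|^2}\in\Sigma_\psi,
\]
because $2r/(1-r^2)=\tan(\psi/2)$. So the proof of Lemma \ref{key} applies to $\e^{\lambda\zeta^\beta}u(m(\zeta))$. For every $\beta>\phi$, it gives \eqref{conv} with $u(m(\xi))$ in place of $u(R\xi)$ and with $N=K\e^{2\kappa\theta}$.

Since $0\le m(\xi)\le2\theta\xi/r$, the choice $t=m(\xi)$ yields \eqref{add}, and hence \eqref{rate} and \eqref{const}, with $R=2\theta/r$. Now $N$ and $R$ do not depend on $a$, and we let $a\uparrow\epsilon/\phi$.
\end{proof}

\begin{proposition}\label{sharp}
For every $\psi\in(0,\pi/2]$ and $\theta>0$, there is a system satisfying the assumptions of Proposition \ref{end} such that, for all $\epsilon\in(0,1)$, $M>0$ and $a>\epsilon/\phi$, no constant $C$ makes \eqref{rate} true on $\II$.
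\end{proposition}

\begin{proof}
Let $H=Y$ be the Bergman space of holomorphic functions on $\Sigma_\psi$ that are square integrable for the area measure. Define
\[
(T(z)f)(\zeta)=\e^{-z}f(\zeta+z),\qquad z\in\Sigma_\psi\cup\{0\}.
\]
As $z+\Sigma_\psi\subset\Sigma_\psi$, we have $\|T(z)\|\le\e^{-\operatorname{Re}z}$. Strong continuity follows from the continuity of translations in $L^2(\mathbb C)$. The function $\langle T(z)f,v\rangle$ is holomorphic when $v$ is a reproducing kernel, and hence for all $v$, since the kernels span a dense subspace. So $T(z)=\e^{zA}$ is analytic on $\Sigma_\psi$, has negative type, and satisfies \eqref{sector}. Take $\CC=T(\theta/2)$. Since $\|u(t)\|$ is nonincreasing,
\[
\sqrt{\theta/2}\,\|u(\theta)\|\le\delta\le\sqrt\theta\,\|u(\theta/2)\|.
\]
In particular, \eqref{obs} holds.

Let $g(\zeta)=(1+\zeta)^{-\phi-1}$ and $f(\zeta)=\e^{-\zeta^\phi}g(\zeta)$. The functions $g,f,f'$ are $O((1+|\zeta|)^{-2})$ on $\Sigma_\psi$, so they belong to $H$. Put $f_n(\zeta)=nf(n\zeta)$ for $n\ge1$. The identity $T(t)f_n-f_n=\int_0^tT(\tau)(f_n'-f_n)\dd\tau$ holds pointwise, so $f_n\in D(A)$ and $Af_n=f_n'-f_n$. Thus $\|f_n\|=\|f\|$ and $\|Af_n\|=O(n)$. We use the moment inequality $\|(-A)^\epsilon v\|\le C_\epsilon\|v\|^{1-\epsilon}\|Av\|^\epsilon$ for $v\in D(A)$ \cite[Chapter 2, Theorem 6.10]{Pa}. It gives $c>0$ such that $u_{0,n}=cn^{-\epsilon}f_n\in\II$ for all $n$.

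For $\tau>0$ and $\zeta\in\Sigma_\psi$ we have $\operatorname{Re}\big((\tau+\zeta)^\phi\big)\ge\tau^\phi$. Indeed, for $0\le\sigma\le1$, the derivative $\phi\zeta(\tau+\sigma\zeta)^{\phi-1}$ of $\sigma\mapsto(\tau+\sigma\zeta)^\phi$ has argument at most $\phi\psi=\pi/2$ in absolute value. Therefore
\[
\|T(\theta/2)f_n\|\le\e^{-(n\theta/2)^\phi}\|g\|.
\]
So the observation norms $\delta_n>0$ of the data $u_{0,n}$ satisfy $-\log\delta_n\ge c'n^\phi$ for some $c'>0$ and all large $n$. Since $\|u_{0,n}\|=c\|f\|n^{-\epsilon}$, estimate \eqref{rate} forces $a\phi\le\epsilon$. Finally, the angle of $T$ is exactly $\psi$, since a larger angle would now contradict Theorem \ref{thm}(i).
\end{proof}

\section{Application to the Ornstein--Uhlenbeck equation}\label{ou}

Let $B$ be a real $d\times d$ matrix whose eigenvalues have negative real parts, and consider
\begin{equation}\label{oueq}
\partial_ty=\Delta y+Bx\cdot\nabla y\quad\text{in }(0,\theta)\times\mathbb R^d,\qquad y(0)=y_0.
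\end{equation}
Put $Q_\infty=\int_0^\infty\e^{\tau B}\e^{\tau B^*}\dd\tau$. The invariant measure $\mu$ is the centered Gaussian measure with covariance $2Q_\infty$. Let $A$ be the generator of \eqref{oueq} in $L^2_\mu=L^2(\mathbb R^d,\mu)$. We use two published results.

Chill, Fa\v sangov\'a, Metafune and Pallara \cite{CFMP} proved that $\e^{zA}$ is an analytic semigroup of contractions on $\Sigma_\psi$, where
\begin{equation}\label{angle}
\cot\psi=2\big\|\tfrac12I+Q_\infty B^*\big\|.
\end{equation}
Beauchard and Pravda-Starov \cite[Corollary 1.7]{BP} proved \eqref{obs} in $L^2_\mu$, for every $\theta>0$, when $\CC$ is the restriction to an open set $\omega$ with the following property:
\begin{itemize}
\item[(G)] there are $\rho_1,\rho_2>0$ such that every point of $\mathbb R^d$ is within distance $\rho_1$ of the center of a ball of radius $\rho_2$ contained in $\omega$.
\end{itemize}

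\begin{proposition}
Let $B$ be as above, let $\psi$ be given by \eqref{angle}, and let the open set $\omega$ satisfy {\rm(G)}. For $\theta,M>0$ and $0<\epsilon<1$, there is $C>0$ such that
\[
\|y_0\|_{L^2_\mu}\le C\,(1+|\log\delta|)^{-2\psi\epsilon/\pi},\qquad\delta=\|y\|_{L^2(0,\theta;L^2(\omega,\mu))},
\]
whenever $\|(1-A)^\epsilon y_0\|_{L^2_\mu}\le M$ and $0<\delta<1$.
\end{proposition}

\begin{proof}
The semigroup generated by $A-1$ has negative type and satisfies \eqref{sector} with $K=1$ and $\kappa=0$. Apply Proposition \ref{end} and Remark \ref{shift}.
\end{proof}

\begin{remark}
In \cite[Section 4]{ACM}, the space $D((1-A)^\epsilon)$ is identified with the weighted Sobolev space $H^{2\epsilon}_\mu$, so the class of data is the one considered there. Proposition \ref{sharp} concerns the abstract class of systems. We do not claim that the exponent is optimal for \eqref{oueq}.
\end{remark}

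\section{Conclusion}

The stability theorem of \cite{ACM} follows from the maximum modulus principle on a bounded sector and the H\"older continuity of the solution at $t=0$. For final state observable systems that satisfy \eqref{sector}, with initial data in $\II$, the best logarithmic exponent valid throughout the class is $2\psi\epsilon/\pi$.

\end{document}
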